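# De-pinning in Two and More Dimensions from Free Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hatano–Nelson model on a torus of side $L$ in dimension $D\ge2$. The site potential has strength $\lambda$ and is i.i.d., centered and bounded, with a bounded density. For imaginary fields $|h|=O(\lambda^2)$ we prove that the non-Hermitian addition law for free random variables gives the logarithmic potential of the eigenvalues up to $O(\lambda^{2+1/20}\log\lambda^{-1})$. This holds within $O(\lambda^2)$ of the unperturbed band, away from finitely many energies, and uniformly in $L\ge\lambda^{-3}$. When $\lambda\to0$ and $h/\lambda^2$ has a nonzero limit, the rescaled eigenvalues have an explicit two-dimensional limiting density. For $\lambda^{2+1/50}\le|h|\ll\lambda^2$ their imaginary parts become uniform on $|{\rm Im}\,z|\le2\mathcal D|h|^2$, where $\mathcal D$ is the Drude diffusion constant. This is the profile predicted from weakly non-Hermitian random matrices.

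**1.** Hatano and Nelson [1] described flux lines pulled away from columnar defects by an Anderson Hamiltonian with an imaginary vector potential $h$. De-pinning appears as the departure of eigenvalues from the real axis. Janik, Nowak, Papp and Zahed [2] located the transition in one dimension approximately, by treating hopping and disorder as free random variables. At disorder strength $\lambda$ their critical field is of order $\lambda^2$. They asked for the corresponding analysis in $D=2$, and proposed a connection with weakly non-Hermitian random matrices [3,4].

In one dimension the complex eigenvalues are known to accumulate on curves [5]. For $D\ge2$, numerics [1] and Efetov's supersymmetric calculation [4] indicate that they fill an area. On the rigorous side, Black, Drogin and Hernández [6] controlled the Hermitian resolvent below the energy scale $\lambda^2$. Much finer Hermitian results are now available for $D\ge3$ [7,8]. Resolvent estimates of this type do not by themselves locate the eigenvalues of a non-normal matrix, since its singular values can be exponentially small. For band matrices this difficulty has been treated using a growing number of random entries per row [9]. Here there is one random entry per row, and the effect to be resolved is only of order $\lambda^2$ per site.

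We show that for $D\ge2$ and $|h|=O(\lambda^2)$ the addition law becomes exact as $\lambda\to0$, for bounded i.i.d. disorder with a bounded density. The volume may be sent to infinity first. To our knowledge, the eigenvalue density in this range of fields had not been derived rigorously.

Section 2 contains the model and the results, and section 3 the addition law. In section 4 we justify the law in the presence of a regulator, following the method of [6]. Sections 5 and 6 remove the regulator. The main step is to show that no local imaginary gauge transformation can appreciably lower the regularized determinant. In section 7 we compute the density, and in section 8 we pass to weak non-Hermiticity.

**2.** Let $D\ge2$, $\Lambda=(\mathbb Z/L\mathbb Z)^D$, $N=L^D$ and $h\in\mathbb R^D$. The Hamiltonian is $H=H_h+\lambda V$, where

$$
(H_hu)_x=\sum_{j=1}^D\big(e^{h_j}u_{x+e_j}+e^{-h_j}u_{x-e_j}\big),\qquad (Vu)_x=V_xu_x .
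$$

Throughout, the $V_x$ are real, i.i.d. and bounded, with mean $0$, variance $1$ and a bounded density. This includes the box distribution used in [1,2].

Write $dk$ for normalized measure on $\mathbb T^D$. The symbol of $H_h$ is $\varepsilon_h=\varepsilon+ih\cdot v+O(|h|^2)$, where $\varepsilon(k)=2\sum_j\cos k_j$ and $v_j(k)=2\sin k_j$. For $E\in\mathcal R=(-2D,2D)\setminus2\mathbb Z$ set

$$
\rho(E)=\int\delta(\varepsilon-E)\,dk,\qquad \Gamma=\pi\rho(E),\qquad
\langle f\rangle=\frac1{\rho(E)}\int f\,\delta(\varepsilon-E)\,dk ,
$$

and $U_0(E)=\int\log|\varepsilon-E|\,dk$. Both $\rho>0$ and $U_0$ are smooth on $\mathcal R$.

The free model is $\varepsilon_h+\lambda S$, where $S$ is a standard semicircular variable, free from $\varepsilon_h$ with respect to a trace $\tau$. We compare the potentials

$$
U_N(z)=\frac1N\log|\det(H-z)|,\qquad U_{\rm f}(z)=\tau\log|\varepsilon_h+\lambda S-z| .
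$$

The answer involves a maximum over one complex number:

$$
\psi_E(y,b)=\max_{p\in\mathbb C}\Big\{2\Gamma\big\langle|b\cdot v-y+p|\big\rangle-|p|^2\Big\}. \tag{1}
$$

**Theorem 1.** *Fix $D\ge2$, the law of $V_0$, a compact set $\mathcal I\subset\mathcal R$ and $B>0$. There are $C,\lambda_0>0$ with the following property. If $0<\lambda<\lambda_0$, $L\ge\lambda^{-3}$, $h=\lambda^2b$ and $z=E+i\lambda^2y$, with $E\in\mathcal I$ and $|b|,|y|\le B$, then*

$$
\mathbb E\,|U_N(z)-U_{\rm f}(z)|\le C\lambda^{2+1/20}\log(1/\lambda), \tag{2}
$$

$$
\Big|U_{\rm f}(z)-U_0(E)-\frac{\lambda^2}2\big(\psi_E(y,b)-U_0'(E)^2\big)\Big|\le C\lambda^{2+1/20}. \tag{3}
$$

**Theorem 2.** *Let $D\ge2$, let $\lambda\to0$ with $L\ge\lambda^{-3}$, and let $z_1,\dots,z_N$ be the eigenvalues of $H$. The following limits hold weakly in probability.*

*(a) If $h/\lambda^2\to b\ne0$, the empirical law of $({\rm Re}\,z_j,\ \lambda^{-2}{\rm Im}\,z_j)$ converges to the probability measure with density*

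$$
\varrho_b(E,y)=\frac1{4\pi}\,\partial_y^2\psi_E(y,b). \tag{4}
$$

*This density is locally bounded on $\mathcal R\times\mathbb R$.*

*(b) If $|h|\ge\lambda^{2+1/50}$ and $h/\lambda^2\to0$, the empirical law of $({\rm Re}\,z_j,\ \lambda^2|h|^{-2}{\rm Im}\,z_j)$ converges to the probability measure with density*

$$
\frac{\rho(E)}{2Y_*(E)}\,\mathbf 1_{\{|Y|\le Y_*(E)\}},\qquad Y_*(E)=\frac{\langle v_1^2\rangle}{\pi\rho(E)} . \tag{5}
$$

*In particular, if $\lambda^{2+1/50}\le|h|\le B\lambda^2$ with $B$ fixed, the fraction of real eigenvalues tends to zero in probability.*

In the proofs we use the scales

$$
\delta=\tfrac1{20},\qquad \eta_0=\lambda^{2-\delta},\qquad \eta_1=\lambda^{2+\delta},\qquad \Theta=\log(1/\lambda).
$$

Constants $c,C>0$ depend only on the data fixed in Theorem 1, and $\lambda$ is small. A quantity is *negligible* if it is $O(\lambda^n)$ for every $n$, uniformly in $L$ and the other parameters. Lattice distances are measured in the maximum norm.

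**3.** In this section we record the non-Hermitian form of the addition law [10]. Put $X=H-z$ and, for $\eta>0$,

$$
\mathbf H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad G=G(\eta)=(\mathbf H-i\eta)^{-1}.
$$

We view $G_{xy}$ as a $2\times2$ block, with Hilbert–Schmidt norm $|G_{xy}|$, and write $\sigma_1,\sigma_3$ for the Pauli matrices. Since $\sigma_3G\sigma_3=-G^*$, we have $|G_{xy}|=|G_{yx}|$. Ward's identity reads $\sum_y|G_{yx}|^2=\eta^{-1}{\rm Im}\,{\rm tr}\,G_{xx}$. By translation invariance,

$$
g:=\mathbb EG_{xx}=\begin{pmatrix}ia&\bar q\\q&ia\end{pmatrix},\qquad a>0 .
$$

The regularized potential $\mathcal F(\eta)=N^{-1}\mathbb E\log\det(X^*X+\eta^2)$ satisfies $\mathcal F'=2a$.

Define $q_{\rm f},a_{\rm f},\mathcal F_{\rm f}$ in the same way for the free model, and let

$$
\Phi(\xi,\omega)=\int\frac{\big(\overline{\varepsilon_h-\xi},\ \omega\big)}{|\varepsilon_h-\xi|^2+\omega^2}\,dk .
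$$

Adding the matrix-valued semicircular variable $\lambda\sigma_1S$ produces the self-energy $\lambda^2\sigma_1g_{\rm f}\sigma_1$ [11]. That is,

$$
(q_{\rm f},a_{\rm f})=\Phi(\xi,\omega),\qquad \xi=z+\lambda^2q_{\rm f},\quad \omega=\eta+\lambda^2a_{\rm f}. \tag{6}
$$

For $\eta>0$ this equation has exactly one solution with $a_{\rm f}>0$ [12].

The second component of (6) gives $\int(|\varepsilon_h-\xi|^2+\omega^2)^{-1}dk\le\lambda^{-2}$, so $|\xi-z|\le\lambda$ by Cauchy–Schwarz. The law of ${\rm Re}\,\varepsilon_h$ has a bounded density near $\mathcal I$. Hence the two components of $\Phi$ are $O(\log(2+1/\omega))$ and $O(1)$ when ${\rm Re}\,\xi$ is near $\mathcal I$. For ${\rm Re}\,z$ near $\mathcal I$ we get

$$
a_{\rm f}\le C,\qquad |q_{\rm f}|\le C\log(2+1/\eta),\qquad |\nabla_{z,\eta}\,a_{\rm f}|\le C/\eta . \tag{7}
$$

The last bound follows by differentiating the free resolvent and using Ward's identity. Moreover,

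$$
\mathcal F_{\rm f}(\eta)=\int\log(|\varepsilon_h-\xi|^2+\omega^2)\,dk+\lambda^2\big({\rm Re}(q_{\rm f}^2)-a_{\rm f}^2\big). \tag{8}
$$

Indeed, by (6) both sides have derivative $2a_{\rm f}$, and both are $2\log\eta+o(1)$ at infinity. Integrating $2a_{\rm f}$ from zero gives

$$
0\le\mathcal F_{\rm f}(\eta)-2U_{\rm f}(z)\le C\eta . \tag{9}
$$

**4.** We now show that the corrections to (6) are small for $\eta\ge\eta_1$. We adapt the method of [6], in which an $\ell^4$ bound on the resolvent gives concentration of its entries. Let

$$
K=\big((H_0-E)^2+\eta_0^2\big)^{-1/4},\qquad G^\circ=\big(\sigma_1(H_0-E)-i\eta_0\big)^{-1}.
$$

**Lemma 1.** *We have $\|K\|^2\le\eta_0^{-1}$, $(K^2)_{xx}\le C\Theta$ and $\|K\|_{2\to4}^2\le C\Theta^2\eta_0^{-1/4}$.*

*Proof.* The first bound is clear. We claim that for $E\in\mathcal R$ the surface $\varepsilon=E$ has a nonzero principal curvature at every point. Otherwise the quadratic form ${\rm diag}(\cos k_j)$ vanishes on $v^\perp$. This form is not zero, since $E\ne0$. It therefore has rank at most two, and $v$ lies in its range. As $\cos k_j=0$ implies $v_j\ne0$, no cosine vanishes, and $D=2$. The condition then reads $(\cos k_1+\cos k_2)(1-\cos k_1\cos k_2)=0$, which is excluded.

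By van der Corput's lemma [13], the Fourier transform of $\delta(\varepsilon-E)\,dk$ is thus $O((1+|x|)^{-1/2})$, locally uniformly in $E$. Let $\kappa(x)$ be the kernel of $K^2$ on $\mathbb Z^D$. We cut its symbol off smoothly near $\varepsilon=E$ and integrate over level surfaces. The remaining part of the symbol is smooth, so

$$
|\kappa(x)|\le C\Theta(1+|x|)^{-1/2}.
$$

Analyticity of the symbol also gives $|\kappa(x)|\le C\eta_0^{-1}e^{-c\eta_0|x|}$. The part $|x|>\Theta^2/\eta_0$ therefore has negligible $\ell^1$ norm, and so does the effect of periodization. This proves the second bound.

For the third we use Tomas' argument [13]. Split $\kappa$ smoothly into dyadic pieces $|x|\sim2^j$. The symbol has mass at most $C\Theta s^{D-1}$ in any ball of radius $s\le1$. So the $j$-th piece has $2\to2$ norm at most $C\Theta2^j$. Its $1\to\infty$ norm is at most $C\Theta2^{-j/2}$. By interpolation its $\frac43\to4$ norm is at most $C\Theta2^{j/4}$. Sum over $2^j\le C\Theta^2/\eta_0$ and use $\|K\|_{2\to4}^2=\|K^2\|_{4/3\to4}$. ∎

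Let $Q_x$ be the cube of radius $\lceil\lambda^{-5/2}\rceil$ about $x$, and let $G^x$ be the resolvent with potential $V\mathbf 1_{Q_x}$. The Combes–Thomas bound [14] is $|G_{xy}|\le C\eta^{-1}e^{-c\min(\eta,1)|x-y|}$. With the resolvent identity it shows that, for every configuration and every $\eta\ge\eta_1$,

$$
\sum_y|G_{yx}-G^x_{yx}|^2\ \text{ is negligible.} \tag{10}
$$

**Lemma 2.** *For each $x$ and $\eta\ge\eta_1$, outside an event of negligible probability,*

$$
|G^x_{xx}(\eta)|\le\lambda^{-3\delta},\qquad \max_{|y-x|\le1}|G^x_{yx}(\eta)-\mathbb EG_{yx}(\eta)|\le\lambda^{5\delta}, \tag{11}
$$

$$
\sum_y|G^x_{yx}(\eta_0)-G^\circ_{yx}|^2\le\lambda^{\delta/2}/\eta_0 . \tag{12}
$$

*Proof.* The matrices $A_w=K|w\rangle\langle w|K$, $w\in Q_x$, act in a space of dimension $|Q_x|$, and $\|\sum_wA_w^2\|\le C\Theta/\eta_0$. The matrix Hoeffding inequality [15] gives

$$
\mathbb P\Big(\Big\|\sum_w\lambda V_wA_w\Big\|>\lambda^{\delta/3}\Big)\le2|Q_x|\exp(-c\lambda^{-\delta/3}/\Theta).
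$$

Work outside this event. Let $W$ be the difference between $\mathbf H$, with the truncated potential, and $\sigma_1(H_0-E)$. Its deterministic part has norm $O(\lambda^2)$, so $\|KWK\|\le2\lambda^{\delta/3}$.

For $\eta\ge\eta_0$ the Neumann series gives $G^x=KTK$ with $\|T\|\le2$. It also gives $G^x(\eta_0)-G^\circ=KT'K$ with $\|T'\|\le C\lambda^{\delta/3}$, which implies (12). For $\eta_1\le\eta\le\eta_0$, write $G_0=G^x(\eta_0)$ and use

$$
G^x=G_0+i(\eta-\eta_0)G_0^2-(\eta-\eta_0)^2G_0G^xG_0 .
$$

Thus in all cases $G^x=KTK$ with $\|T\|\le C\eta_0/\eta_1=C\lambda^{-2\delta}$. By Lemma 1, all blocks of $G^x$ are bounded by $\lambda^{-3\delta}$, and

$$
\lambda\max_y\Big(\sum_w|G^x_{wy}|^4\Big)^{1/2}\le C\lambda^{1-4\delta}\eta_0^{-1/4}\Theta^3\le C\lambda^{6\delta}. \tag{13}
$$

Let $Z$ be an entry of $G^x_{yx}$, and let $Z^{(w)}$ be its value after resampling $V_w$. Since $\lambda|G^x_{ww}|$ is small, the resolvent identity gives $|Z-Z^{(w)}|\le C\lambda|G^x_{yw}||G^x_{wx}|$. The moment form of the Efron–Stein inequality [16] states that

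$$
\|Z-\mathbb EZ\|_n\le C_n\Big\|\Big(\sum_w\mathbb E'|Z-Z^{(w)}|^2\Big)^{1/2}\Big\|_n\qquad(n\ge2),
$$

where $\mathbb E'$ averages over the resampled variable. We use (13), and the bound $\|G^x\|\le1/\eta_1$ on the exceptional event. The right side is then at most $C_n\lambda^{6\delta}$. Markov's inequality and (10) give (11). ∎

**Lemma 3.** *We have $a(\eta)\le C$ for $\eta\ge\eta_1$, and $|\mathcal F(\eta_1)-2U_{\rm f}(z)|\le C\eta_1$.*

*Proof.* Let $M$ be the resolvent obtained from $G$ by replacing $\lambda\sigma_1V$ with $-\lambda^2\sigma_1g\sigma_1$. Then

$$
g-M_{00}=-\sum_xM_{0x}\,\mathbb E\big[(\lambda V_x\sigma_1+\lambda^2\sigma_1g\sigma_1)G_{x0}\big].
$$

Let $\tilde G$ be the resolvent with $V_x=0$, so that $G_{x0}=\tilde G_{x0}-\lambda V_x\tilde G_{xx}\sigma_1G_{x0}$. Use this identity twice, with $\mathbb EV_x=\mathbb E(V_x^2-1)=0$. The last expectation becomes

$$
\lambda^2\sigma_1\,\mathbb E\Big[\Big((g-\tilde G_{xx})\sigma_1+\lambda V_x(V_x^2-1)(\tilde G_{xx}\sigma_1)^2\Big)G_{x0}\Big].
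$$

Since $\tilde G_{xx}=(1-\lambda V_xG_{xx}\sigma_1)^{-1}G_{xx}$, (10) and (11) bound the $L^2$ norm of the inner bracket by $C\lambda^{5\delta}$. They also give $|g|\le C\lambda^{-3\delta}$.

Put $m=\min(\eta^{-1},\eta^{-2})$. The entries of $M_{00}$ are Riemann sums for $\Phi(z+\lambda^2q,\eta+\lambda^2a)$. By Poisson summation and exponential decay, their error is a negligible multiple of $m$. Ward's identity gives

$$
\sum_x|M_{0x}|^2\le Cm,\qquad \sum_x\mathbb E|G_{x0}|^2\le C\lambda^{-3\delta}m .
$$

By Cauchy–Schwarz,

$$
(q,a)=\Phi(z+\lambda^2q,\eta+\lambda^2a)+\mathbf e,\qquad |\mathbf e|\le C\lambda^{2+3\delta}m .
$$

As in [17], we move the error into the spectral parameter. The pair $(q,a)-\mathbf e$ has positive second component and solves (6) exactly at $(z,\eta)+\lambda^2\mathbf e$. This shift is at most $C\lambda^\delta\eta$. Uniqueness and (7) yield

$$
|a-a_{\rm f}|\le C(1+\lambda^2/\eta)|\mathbf e|\le C\lambda^{2+2\delta}m .
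$$

So $a\le C$. The second claim follows by integrating over $[\eta_1,\infty)$ and using (9). ∎

**5.** It remains to bound $|\det X|$ from below. The determinant is invariant under the imaginary gauge transformations $X_t=e^{-t/2}Xe^{t/2}$, $t\in\mathbb R^\Lambda$, but its regularization is not. We therefore introduce

$$
F_\eta(t)=\log\det(X_t^*X_t+\eta^2),\qquad \phi(\eta)=\inf_tF_\eta(t)\ge2N\log\eta .
$$

For diagonal matrices $\alpha,\beta$, the Cauchy–Binet formula gives

$$
f(\alpha,\beta):=\det\beta\,\det(\alpha+X\beta^{-1}X^*)=\sum_{|I|=|J|}\alpha^I\beta^J|\det X_{I^c,J^c}|^2 , \tag{14}
$$

where $I,J\subset\Lambda$ and $\alpha^I=\prod_{x\in I}\alpha_x$. We have $F_\eta(t)=\log f(\eta e^t,\eta e^{-t})$. Thus $F$ is jointly convex in $(\log\eta,t)$, and $\phi$ is convex in $\log\eta$.

**Lemma 4.** *We have $\mathbb E\log|\det X|^2\ge\mathbb E\,\phi(\lambda^{14})-CN\lambda^3$.*

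*Proof.* We first show that for every matrix $X$ and every $\eta>0$,

$$
e^{\phi(\eta)}\le(1+\eta)^N\sum_I\eta^{|I|}|\det X_{I^c,I^c}|^2 . \tag{15}
$$

This is a capacity inequality of the kind due to Gurvits and to Anari and Oveis Gharan [18], and we use their method.

The polynomial $f$ has nonnegative coefficients. It does not vanish when ${\rm Im}\,\alpha_x>0>{\rm Im}\,\beta_x$ for all $x$, because $\alpha+X\beta^{-1}X^*$ then has positive imaginary part. At one site write

$$
f=c_0+c_1\alpha_x+c_2\beta_x+c_3\alpha_x\beta_x .
$$

The polynomial $c_0+\eta c_3$ in the remaining variables has the same two properties, unless it is zero. To see this, put $\gamma=1/\beta_x$, apply $\partial_\gamma+\eta\partial_{\alpha_x}$ to $\gamma f$, and set $\alpha_x=\gamma=0$. The theorems of Gauss–Lucas and Hurwitz preserve nonvanishing.

At positive values of the remaining variables we have $c_1c_2\le c_0c_3$. Otherwise the root $\gamma=-(c_2+c_3\alpha_x)/(c_0+c_1\alpha_x)$ would lie in the upper half-plane together with $\alpha_x$, contrary to Hurwitz's theorem. Consequently

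$$
\inf_{t_x}f\big|_{\alpha_x=\eta e^{t_x},\,\beta_x=\eta e^{-t_x}}=c_0+2\eta\sqrt{c_1c_2}+\eta^2c_3\le(1+\eta)(c_0+\eta c_3).
$$

Repeating this at every site retains exactly the terms $I=J$ of (14), and proves (15). The zero polynomial never occurs, since the term $I=J=\Lambda$ survives.

All principal minors of $X$ are almost surely nonzero. For $I=\{x_1,\dots,x_n\}$, delete the sites one at a time. Schur's formula gives

$$
\frac{\det X_{I^c,I^c}}{\det X}=\prod_{j=1}^n\frac1{\lambda V_{x_j}-w_j},
$$

where $w_j$ does not depend on $V_{x_1},\dots,V_{x_j}$. The bounded density gives $\sup_{w\in\mathbb C}\mathbb E|\lambda V_0-w|^{-1/2}\le C\lambda^{-1/2}$. Integrating in the order $x_1,x_2,\dots$, the moment of order $\frac12$ of this ratio is at most $(C\lambda^{-1/2})^n$. By subadditivity of the fourth root and Jensen's inequality,

$$
\mathbb E\log\sum_I\eta^{|I|}\Big|\frac{\det X_{I^c,I^c}}{\det X}\Big|^2\le4N\log\big(1+C\eta^{1/4}\lambda^{-1/2}\big).
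$$

Combine this with (15) at $\eta=\lambda^{14}$. ∎

**6.** In this section we show that optimizing the gauge gains at most $O(\eta_1)$ per site on average. The periodic boundary condition matters here, since in an open box a gauge transformation removes $h$ altogether.

Call a configuration of the potential *good* if (11) at $\eta=\eta_1$ and (12) hold at every site. In (11), $\mathbb EG$ always denotes the mean under the i.i.d. law.

**Lemma 5.** *For a good configuration, $\phi(\eta_1)\ge F_{\eta_1}(0)-N\eta_1$.*

*Proof.* Write $F=F_{\eta_1}$ and $r=\lceil1/\eta_0\rceil$. For $u\in\mathbb R^\Lambda$ and $n=1,2$ define

$$
\mathcal E_n(u)=(2r+1)^{-D}\sum_{|x-y|\le r}|u_x-u_y|^n .
$$

*(i) Reduction to bounded gauges.* Let

$$
\Omega=\eta_1\,{\rm diag}(e^t,e^{-t}),\qquad \hat G=(\mathbf H-i\Omega)^{-1},\qquad \Pi=-i\Omega^{1/2}\hat G\,\Omega^{1/2}.
$$

Then $e^{F(t)}=(-1)^N\det(\mathbf H-i\Omega)$ and $\sigma_3\Pi\sigma_3=\Pi^*$. For $x\ne y$, differentiation gives

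$$
\partial_x\partial_yF=-{\rm tr}(\sigma_3\Pi_{xy}\sigma_3\Pi_{yx})=-|\Pi_{xy}|^2 .
$$

Adding a constant to $t$ does not change $F$. So the Hessian is a weighted Laplacian:

$$
\partial_u\partial_{u'}F(t)=\frac12\sum_{x,y}|\Pi_{xy}|^2(u_x-u_y)(u'_x-u'_y). \tag{16}
$$

We may assume $t\ge0$. Write $t=\sum_{n\ge0}u^{(n)}$ with $u^{(n)}=\min((t-n)_+,1)$. Both $u^{(n)}$ and $\min(t,n)=\sum_{j<n}u^{(j)}$ are nondecreasing functions of $t$. The mixed derivative (16) in these two directions is therefore nonnegative everywhere. Integrating it over the unit square and summing over $n$, we obtain

$$
F(t)-F(0)\ge\sum_n\big(F(u^{(n)})-F(0)\big). \tag{17}
$$

Such layer decompositions are familiar from the theory of submodular functions [19].

*(ii) The gradient is small.* We claim that

$$
|\partial_uF(0)|\le C\lambda^{5\delta}\eta_0\,\mathcal E_1(u). \tag{18}
$$

There are two expressions for the gradient. The first is $\partial_xF(0)=-i\eta_1{\rm tr}(\sigma_3G_{xx})$. Since ${\rm tr}(\sigma_3g)=0$, (10) and (11) bound it by $C\lambda^{5\delta}\eta_1$.

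The second expresses it as the divergence of a current. Let $Z=X^*(XX^*+\eta_1^2)^{-1}$ be the lower left corner of $G$. The diagonal corners of $-i\eta_1G$ are $1-XZ$ and $1-ZX$, so

$$
\partial_uF(0)=\sum_{x\ne y}X_{xy}Z_{yx}(u_y-u_x).
$$

For $x\neq y$, the product $X_{xy}\mathbb EZ_{yx}$ depends only on $y-x$, and so it contributes zero on the torus. Hence $|\partial_uF(0)|\le C\lambda^{5\delta}\|\nabla u\|_1$.

Let $\bar u$ be the moving average of $u$ over cubes of radius $r$. Then

$$
\|u-\bar u\|_1\le\mathcal E_1(u),\qquad \|\nabla_j\bar u\|_1\le\frac{\|u(\cdot+(2r+1)e_j)-u\|_1}{2r+1}\le\frac Cr\,\mathcal E_1(u).
$$

For the last inequality, split the translation into three of length at most $r$. For each of them, average the triangle inequality over the points within distance $r$ of both ends. Applying the first expression to $u-\bar u$ and the second to $\bar u$ proves (18).

*(iii) The Hessian is large.* We claim that for $\|t\|_\infty\le1$,

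$$
\partial_u^2F(t)\ge c\lambda^{4\delta}\eta_0\,\mathcal E_2(u). \tag{19}
$$

By (16), $\partial_u^2F(t)\ge c\eta_1^2\|[\hat G,u]\|_{\rm HS}^2$. Also $[\hat G,u]=-\hat G[\mathbf H,u]\hat G$, and likewise for $G(\eta_0)$. We have

$$
G(\eta_0)=\big(1+iG(\eta_0)(\eta_0-\Omega)\big)\hat G=\hat G\big(1+i(\eta_0-\Omega)G(\eta_0)\big),
$$

and both brackets have norm at most $2$. Thus $\|[G(\eta_0),u]\|_{\rm HS}\le4\|[\hat G,u]\|_{\rm HS}$. Since $\eta_1^2/\eta_0=\lambda^{4\delta}\eta_0$, it suffices to prove

$$
\sum_{|x-y|\le r'}|G_{xy}(\eta_0)|^2(u_x-u_y)^2\ge c\,\eta_0^{-1}\mathcal E_2(u),\qquad r'=\lceil r\Theta^2\rceil . \tag{20}
$$

Consider first $G^\circ$ in place of $G(\eta_0)$. Both sides are then translation invariant forms. At momentum $k'\in[-\pi,\pi]^D$, the symbol of $\mathcal E_2$ is comparable to $\min(1,r^2|k'|^2)$. By Plancherel, the symbol of the left side is

$$
2\int\Big|\frac1{\varepsilon(k+k')-E-i\eta_0}-\frac1{\varepsilon(k)-E-i\eta_0}\Big|^2dk ,
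$$

up to a negligible multiple of $|k'|^2$. Restrict this integral to the shell $|\varepsilon-E|\le\eta_0$, which has measure at least $c\eta_0$. There the integrand is at least $c\Delta^2\eta_0^{-2}(|k'|+\eta_0)^{-2}$, where

$$
\Delta=\varepsilon(k+k')-\varepsilon(k)=-\sum_jv_j\sin k'_j-2\sum_j(1-\cos k'_j)\cos k_j .
$$

The shell is invariant under reflections and permutations of the coordinates. Denoting its averages by a bar, we get

$$
\overline{\Delta^2}\ge\overline{v_1^2}\sum_j\sin^2k'_j+\Big(\frac{\bar\varepsilon}D\Big)^2\Big(\sum_j(1-\cos k'_j)\Big)^2\ge c|k'|^2,
$$

because $E\ne0$. This proves (20) for $G^\circ$.

Next, $|G_{xy}(\eta_0)|^2\ge\frac12|G^\circ_{xy}|^2-w_{xy}$, with $w_{xy}=|G_{xy}(\eta_0)-G^\circ_{xy}|^2$. These weights are symmetric. By (10) and (12), their row sums are at most $C\lambda^{\delta/2}/\eta_0$.

Let $d(x)$ be the average of $(u_x-u_{x'})^2$ over $|x'-x|\le2r'$. Averaging over intermediate points gives $(u_x-u_y)^2\le C(d(x)+d(y))$ for $|x-y|\le r'$. Comparing symbols gives $\sum_xd(x)\le C\Theta^4\mathcal E_2(u)$. The weights $w_{xy}$ therefore subtract at most $C\lambda^{\delta/2}\Theta^4\eta_0^{-1}\mathcal E_2(u)$. This proves (20), and hence (19).

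*(iv) Summation over layers.* For fixed $x,y$, the numbers $|u_x^{(n)}-u_y^{(n)}|$ lie in $[0,1]$ and sum to $|t_x-t_y|$. At most two of them differ from both $0$ and $1$. Therefore

$$
\sum_n\mathcal E_1(u^{(n)})=\mathcal E_1(t),\qquad \sum_n\mathcal E_2(u^{(n)})\ge\mathcal E_1(t)-N/2 .
$$

Taylor's formula and (17)–(19) give

$$
F(t)-F(0)\ge(c\lambda^{4\delta}-C\lambda^{5\delta})\,\eta_0\,\mathcal E_1(t)-c\lambda^{4\delta}\eta_0N/2\ge-N\eta_1 . \qquad∎
$$

In a very large volume a typical configuration is not good, but it can be repaired on a sparse set. We use the following theorem of Moser and Tardos [20]. Suppose finitely many bad events depend on independent variables. Suppose each shares variables with at most $d$ others and has probability at most $s(1-s)^d$. Starting from a random assignment, repeatedly resample the variables of a bad event that occurs. Then the process ends with no bad event occurring, and each event is resampled at most $s/(1-s)$ times on average.

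Our bad event at $x$ depends only on the potential in $Q_x$, and has negligible probability by Lemma 2. We may take $d\le C\lambda^{-5D/2}$ and $s=\lambda^{10D}$. This couples $V$ with a good configuration that differs from it at no more than $N\lambda^4$ sites on average.

The matrices $X_t$ all have the same diagonal. Changing one $V_x$ therefore changes $F_{\eta_1}(t)$ by at most $2\log(1+C/\eta_1)\le C\Theta$, uniformly in $t$. Lemma 5 now gives

$$
\mathbb E\,\phi(\eta_1)\ge N\mathcal F(\eta_1)-CN\eta_1 .
$$

On the other hand, Lemma 3 gives

$$
\mathbb E\,\phi(2\eta_1)\le N\mathcal F(2\eta_1)\le N\mathcal F(\eta_1)+CN\eta_1 .
$$

By convexity in $\log\eta$, it follows that $\mathbb E\,\phi(\lambda^{14})\ge N\mathcal F(\eta_1)-CN\eta_1\Theta$. Lemma 4 then shows that the nonnegative variable $F_{\eta_1}(0)-\log|\det X|^2$ has mean at most $CN\eta_1\Theta$.

Finally, ${\rm Var}\,F_{\eta_1}(0)\le CN\Theta^2$ by Efron–Stein, and $N\ge\lambda^{-6}$. Together with Lemma 3, this proves (2).

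**7.** In this section we evaluate the free potential and derive the density. Let $\mathcal J_y(p)$ be the expression maximized in (1), where $y$ may now be complex. Put $A=b\cdot v-y+p$, and suppose that

$$
p=\Gamma\langle A/|A|\rangle,\qquad \Gamma\langle|A|^{-1}\rangle\le1 . \tag{21}
$$

For any $p'$ let $A'=A+p'-p$. We have the identity

$$
2|A'|-2|A|=\frac{|A'|^2-|A|^2}{|A|}-\frac{(|A'|-|A|)^2}{|A|}.
$$

Averaging it gives

$$
\mathcal J_y(p)-\mathcal J_y(p')=\big(1-\Gamma\langle|A|^{-1}\rangle\big)|p'-p|^2+\Gamma\Big\langle\frac{(|A'|-|A|)^2}{|A|}\Big\rangle . \tag{22}
$$

So every solution of (21) is a global maximizer.

Now take the solution of (6) at $\eta=\eta_1$, and define

$$
p_1=-{\rm Im}\,q_{\rm f}+ia_{\rm f},\qquad E'=E+\lambda^2{\rm Re}\,q_{\rm f},\qquad A=b\cdot v-y+i\lambda^\delta+p_1 .
$$

By (7), $\lambda^\delta\le|A|\le C\Theta$. Replacing $\varepsilon_h$ by $\varepsilon+ih\cdot v$ changes the integral in (8) by $O(\lambda^4\Theta)$ and changes $\Phi$ by $O(\lambda^4/\eta_1)$. The denominator becomes $s^2+\beta^2$, with $s=\varepsilon-E'$ and $\beta=\lambda^2|A|$. We claim that

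$$
\begin{aligned}
\int\log(s^2+\beta^2)\,dk&=2U_0(E')+2\Gamma\lambda^2\langle|A|\rangle+O(\lambda^{5/2}),\\
\int\frac{\lambda^2A}{s^2+\beta^2}\,dk&=\Gamma\langle A/|A|\rangle+O(\lambda^{1/2}),\\
\int\frac{s}{s^2+\beta^2}\,dk&=-U_0'(E)+O(\lambda^{1/2}).
\end{aligned} \tag{23}
$$

Subtract $\log s^2$ from the first integrand and the principal value of $1/s$ from the third. These terms integrate to $2U_0(E')$ and $-U_0'(E')$. In what remains, the region $|s|>\lambda$ contributes $O(\lambda^3\Theta^2)$, $O(\lambda\Theta)$ and $O(\lambda^2\Theta^2)$ respectively.

For $|s|\le\lambda$, use $s$ as a coordinate transverse to the level surface. Freeze $A$ and the Jacobian at $s=0$, which causes a relative error $O(\lambda^{-\delta}|s|)$. The frozen third integrand is odd. The other two are evaluated, with tails bounded as before, from

$$
\int_{\mathbb R}\log(1+\beta^2/s^2)\,ds=2\pi\beta,\qquad \int_{\mathbb R}\frac{\beta\,ds}{s^2+\beta^2}=\pi .
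$$

Moving the surface from $E'$ to $E$ costs $O(\lambda^{2-\delta}\Theta^2)$ in the averages. This proves (23).

By (6) and (23), ${\rm Re}\,q_{\rm f}=-U_0'(E)+O(\lambda^{1/2})$, and $p:=\Gamma\langle A/|A|\rangle$ equals $p_1+O(\lambda^{1/2})$. Thus $A=b\cdot v-\tilde y+p$, with $\tilde y=y-i\lambda^\delta+O(\lambda^{1/2})$. The constant ${\rm Im}\,A$ is positive and exceeds ${\rm Im}\,p=\Gamma\langle|A|^{-1}\rangle\,{\rm Im}\,A$. So (21) holds at $\tilde y$, and (8) becomes

$$
\mathcal F_{\rm f}(\eta_1)=2U_0(E)+\lambda^2\big(\psi_E(\tilde y,b)-U_0'(E)^2\big)+O(\lambda^{5/2}).
$$

The function $\psi_E$ is $2\Gamma$-Lipschitz in complex $y$. With (9), this proves (3) and completes the proof of Theorem 1.

We next check that (4) is a probability density. For real $y$, $\psi_E$ is convex in $y$, being a maximum of convex functions. If $|y|\ge\max|b\cdot v|$, then $p=-\Gamma\,{\rm sgn}\,y$ solves (21), and $\psi_E=\Gamma^2+2\Gamma|y|$. Hence $\partial_y^2\psi_E/4\pi$ is a compactly supported positive measure of mass $\rho(E)$.

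For real $y$, every maximizer satisfies (21). Indeed, the right derivative of $\mathcal J_y$ with respect to $({\rm Im}\,p)^2$ is $\Gamma\langle|A|^{-1}\rangle-1$, and it cannot be positive at a maximum. So $A\ne0$ almost everywhere, and stationarity gives the first equation in (21). In particular $|p|\le\Gamma$.

The difference $|A'|^2-|A|^2$ is $2\,{\rm Re}(p'-p)\,b\cdot v$ plus a constant, and $\langle v\rangle=0$. For bounded $y$ and $p'$, (22) therefore gives

$$
\mathcal J_y(p)-\mathcal J_y(p')\ge c|b|^2\big({\rm Re}(p'-p)\big)^2 . \tag{24}
$$

In the variables $\zeta=y-{\rm Re}\,p$ and ${\rm Im}\,p$, the function $\mathcal J_y$ depends on $y$ only through the term $2y\zeta-y^2$. Apply (24) to maximizers at $y$ and at $y'$, each compared with the other in these variables, and add. This yields

$$
(y-y')(\zeta-\zeta')\ge c|b|^2(\zeta-\zeta')^2 .
$$

For $b\ne0$, the maximizing $\zeta$ is thus unique and Lipschitz in $y$. Since $\partial_y\psi_E=2(\zeta-y)$, the density (4) exists and is locally bounded.

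For $\chi\in C_c^\infty(\mathcal R\times\mathbb R)$ and $\mu>0$, Green's formula reads

$$
\frac1N\sum_j\chi\Big({\rm Re}\,z_j,\frac{{\rm Im}\,z_j}\mu\Big)=\frac1{2\pi}\iint\big(\mu^{-1}\partial_Y^2\chi+\mu\,\partial_E^2\chi\big)\,U_N(E+i\mu Y)\,dE\,dY . \tag{25}
$$

Take $\mu=\lambda^2$ and insert Theorem 1. The factor $\partial_Y^2\chi$ annihilates the terms depending on $E$ alone. The term with $\partial_E^2\chi$ is $O(\mu)$ in $L^1$. Since $\psi_E$ is Lipschitz in $b$, the left side converges in $L^1$ to $\iint\chi\varrho_b$. The limit has mass one on $\mathcal R\times\mathbb R$, so the convergence is weak. This proves Theorem 2(a).

**8.** We turn to weak non-Hermiticity, $b=h/\lambda^2\to0$. Put $y=|b|^2Y$ with $Y$ bounded, and $p=Re^{i\theta}$. Since $\mathcal J_y=\Gamma^2-(R-\Gamma)^2+O(|b|)$, a maximizer has $R$ close to $\Gamma$. Using $\langle v\rangle=0$ and $\langle v_iv_j\rangle=\delta_{ij}\langle v_1^2\rangle$, we find there

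$$
\mathcal J_y=\Gamma^2-(R-\Gamma)^2+|b|^2\Big(\frac\Gamma R\langle v_1^2\rangle\sin^2\theta-2\Gamma Y\cos\theta\Big)+O(|b|^3).
$$

Maximizing over $R$ leaves only the angle:

$$
\psi_E(|b|^2Y,b)=\Gamma^2+|b|^2\max_\theta\big(\langle v_1^2\rangle\sin^2\theta-2\Gamma Y\cos\theta\big)+O(|b|^3).
$$

The last maximum is $\Gamma(Y_*+Y^2/Y_*)$ for $|Y|\le Y_*$, and $2\Gamma|Y|$ otherwise. Its second derivative in $Y$, divided by $4\pi$, is (5).

Use (25) with $\mu=\lambda^2|b|^2$. The error is

$$
O\big(|b|+\lambda^{1/20}\Theta\,|b|^{-2}\big),
$$

which tends to zero when $|b|\ge\lambda^{1/50}$ and $b\to0$. This proves Theorem 2(b). Neither limiting law charges the real axis. The final assertion of Theorem 2 follows by passing to subsequences along which $h/\lambda^2$ converges.

In the original units, the strip (5) is

$$
|{\rm Im}\,z|\le2\mathcal D(E)\,|h|^2,\qquad \mathcal D(E)=\frac{\langle v_1^2\rangle}{2\pi\rho(E)\lambda^2}.
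$$

Here $\mathcal D$ is the Drude diffusion constant, the mean square of one velocity component times the golden-rule scattering time. Weakly non-Hermitian ensembles give a flat profile when the imaginary parts far exceed the level spacing [3]. A width proportional to $\mathcal D|h|^2$ was predicted by Efetov from the zero-dimensional sigma model [4]. Theorem 2(b) derives this density from the lattice Hamiltonian.

**9.** We have proved that in every dimension $D\ge2$ the non-Hermitian addition law determines the eigenvalue density of the weakly disordered Hatano–Nelson model, for $\lambda^{2+1/50}\le|h|=O(\lambda^2)$ and bounded i.i.d. disorder with a bounded density. In the limit $\lambda\to0$ the curves of the chain are replaced by the two-dimensional density (4), which reduces to the flat strip (5) at the lower end of this range. Almost all eigenvalues leave the real axis at fields smaller, by a power of $\lambda$, than the one-dimensional critical field.

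The exponents are not optimized. The results concern the density as $\lambda\to0$ and do not describe it exactly at fixed $\lambda$. They also do not reach the scale of individual levels, where the reduction proposed in [2,4] predicts random matrix correlations.

**References**

[1] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77** (1996) 570; Phys. Rev. B **56** (1997) 8651.

[2] R. A. Janik, M. A. Nowak, G. Papp and I. Zahed, *Localization transitions from free random variables*, arXiv e-print (May 1997).

[3] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A **226** (1997) 46; Phys. Rev. Lett. **79** (1997) 557.

[4] K. B. Efetov, Phys. Rev. Lett. **79** (1997) 491; Phys. Rev. B **56** (1997) 9630.

[5] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80** (1998) 2897; Electron. J. Probab. **5** (2000), no. 16.

[6] A. Black, R. Drogin and F. Hernández, arXiv:2506.06468.

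[7] OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint (2026).

[8] F. Yang and J. Yin, arXiv:2612.36895.

[9] Y. Han, arXiv:2609.01295, and references therein.

[10] R. A. Janik, M. A. Nowak, G. Papp and I. Zahed, Nucl. Phys. B **501** (1997) 603; J. Feinberg and A. Zee, Nucl. Phys. B **504** (1997) 579.

[11] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017), Chs. 9–11.

[12] J. W. Helton, R. Rashid Far and R. Speicher, Int. Math. Res. Not. (2007), rnm086.

[13] E. M. Stein, *Harmonic Analysis* (Princeton, 1993), Ch. VIII; P. A. Tomas, Bull. Amer. Math. Soc. **81** (1975) 477.

[14] M. Aizenman and S. Warzel, *Random Operators* (AMS, 2015), Theorem 10.5.

[15] J. A. Tropp, Found. Comput. Math. **12** (2012) 389, Theorem 1.3.

[16] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Ann. Probab. **33** (2005) 514, Theorem 2.

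[17] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162** (2005) 711.

[18] L. Gurvits, Electron. J. Combin. **15** (2008) R66; N. Anari and S. Oveis Gharan, Proc. 49th STOC (2017) 384.

[19] K. Murota, *Discrete Convex Analysis* (SIAM, 2003).

[20] R. A. Moser and G. Tardos, J. ACM **57** (2010), Art. 11, Theorem 1.2.
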